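# Advice Complexity under Switching Costs and Long-Term Constraints: *An Exact Formula and Constant-Size Predictions*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an online algorithm must be told about the future when it pays switching costs and faces long-term constraints. We consider every problem in which each of $T$ steps adds a bounded vector of costs and consumptions that depends on the last few actions. For this class, we give a formula for the advice complexity of any convex guarantee. It is exact up to a constant factor in the tolerance and an additive term independent of $T$, and it extends to untrusted advice. We also show that $o(T)$ bits of advice can be replaced by a constant-size vector of prices, preserving consistency and robustness on every input to any fixed accuracy. Finally, for online conversion with switching costs, we determine the exact consistency-robustness frontier of sublinear advice. Two short numbers attain it, and any improvement requires $\Omega(T)$ bits.

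## 1 Introduction

In online conversion with switching costs (OCS), a player buys one unit of an asset before a deadline, sees prices one at a time, and pays for changing its purchasing rate. Lechowicz et al. [1] introduced OCS to model carbon-aware electric vehicle charging, and later extended it to several dimensions [2] and to general metrics [3]. These problems combine a local difficulty, the switching cost, with a global one, the deadline.

This combination makes it unclear what a learning-augmented algorithm should be told. Online search uses a single predicted price [19, 20], whereas metric problems use a predicted decision at every step. The authors of [1] proposed choosing between these by counting bits. They show that a best-price prediction cannot give optimal cost, and that optimal cost requires $\Omega(T)$ bits. This leaves open what $\log T$, $\sqrt T$, or $T/100$ bits can do for a target short of optimality. Our first question is:

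> *How many bits of advice does a given guarantee require under switching costs and long-term constraints?*

Without long-term constraints, sublinear advice is well understood. For finite metrical task systems it is equivalent to randomization [4, 5], because online learning can find the best advice string. With such constraints this argument fails: no learner can match the best feasible expert [11, 12], and a single predicted price is already useful. Untrusted advice [10] adds a further obstacle, since a learner that switches between robust algorithms need not be robust. Our second question is:

> *Is one short prediction as good as every other, for both consistency and robustness?*

### 1.1 Contributions and Techniques

**A formula for advice complexity.** Putting prices on the cost and the constraints gives a scalar game with no advice and no constraints. We show that the advice complexity is the supremum, over prices, of an exponentially weighted value of this game (Theorems 3.2 and 3.3). This holds at every advice rate and for arbitrary sets of adversarial inputs. Near-optimal advice can always be written as one price vector followed by corrections that look only a constant number of steps ahead.

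**Learning-augmented results.** Any deterministic scheme with $o(T)$ bits can be simulated by a randomized scheme that receives only prices (Theorem 4.1). The simulation reproduces good advice and makes bad advice no more harmful. It requires no convexity. We also extend the formula to the three-way trade-off between bits, consistency, and robustness (Theorem 4.2).

**Case study.** For OCS, we show that the lower bound proved in [1] for best-price predictions is the exact frontier of *all* sublinear advice (Theorems 5.1 and 5.2). With linear costs and rate limit $1/k$, any fixed ratio strictly between $1$ and $1+2\beta/L$ takes $\Theta(k\log(T/k))$ bits (Theorem 5.3). This answers the question in [1] of how the required advice depends on the complexity of the instance.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

In a *ledger problem*, an input $\sigma=(\sigma_1,\dots,\sigma_T)$ is chosen from an arbitrary known set. At step $t$, the player sees $\sigma_t$ and picks an action $x_t$ from a nonempty set determined by $\sigma_{\le t}$. This produces an increment $v_t\in[-1,1]^D$, a known function of $\sigma_{\le t}$ and $x_{t-h},\dots,x_t$, where $h\ge1$ is the *memory*. Write $Z_t=\sum_{s\le t}v_s$. Its coordinates may record cost, completed work, stored energy, or budget use.

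Fix a set of *checkpoints* $\mathcal T\subseteq[T]$ and put $n=D|\mathcal T|$. The *ledger* is $Z=(Z_t)_{t\in\mathcal T}\in\mathbb R^n$. A *specification* is a set of pairs $(\sigma,S)$, where the target $S\subseteq[-T,T]^n$ is nonempty, closed, and convex. A typical target says "finish the work and pay at most $\eta\,\mathrm{OPT}(\sigma)$." It may depend on the whole input.

**Assumptions and additional notation.** Distances are in $\ell_\infty$, and $s_S(\lambda)=\max_{z\in S}\langle\lambda,z\rangle$. Inputs are fixed before coins are tossed, coins come from standard probability spaces, and algorithms are measurable in their coins. In Sections 3 and 4, $c$, $C$, and all hidden constants are absolute.

**Advice.** A *$b$-bit scheme* is an online algorithm that receives a $b$-bit string at the start. It may use private and public coins. An *oracle* chooses the string as a function of the public coins, and the correct oracle may depend on all of $(\sigma,S)$. Let $\mathrm{adv}(\varepsilon)$ be the least $b$ for which some scheme, with correct oracles, achieves $\mathbb E\operatorname{dist}(Z,S)\le\varepsilon T$ on every pair.

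**Competitive analysis.** A scheme is *$\eta$-consistent* if, on each input, some oracle gives expected cost at most $\eta\,\mathrm{OPT}$. It is *$\gamma$-robust* if every oracle gives expected cost at most $\gamma\,\mathrm{OPT}$.

### 2.2 Background: Advice, Prices, and Coding

**Advice complexity.** We use the model of [6, 7] and its untrusted version [10]. Sharp trade-offs are known for string guessing and related problems [8, 9]. The closest general result is Mikkelsen's equivalence between sublinear advice and randomization [4], which builds on Blum and Burch [5]. It assumes that costs add when instances are concatenated, which fails under a shared constraint.

**Prices.** Dual prices are standard in online allocation [21]. Ours are chosen to balance the *online algorithm's own* ledger. Foster and Hart [17] use a similar fixed point for calibration.

**Coding.** For stochastic sources, describing a causal predictor with few bits is source coding with feedforward [14]. Our formula can be read as an adversarial, constrained counterpart of the dual form of a rate-distortion function. Its proof uses the idea of communicating a sample by rejection sampling [15].

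## 3 The Advice Complexity Formula

### 3.1 The price-and-correct framework

For a randomized algorithm $A$ without advice and a price vector $\lambda\in\mathbb R^n$, define the *soft cost*
$$F_\lambda(A,\sigma)=-\ln\mathbb E\,e^{-\langle\lambda,Z^A(\sigma)\rangle}.$$

**Definition 3.1.** The *information value* of a specification at tolerance $\varepsilon\ge0$ is
$$I(\varepsilon)=\frac1{\ln2}\sup_{\lambda\in\mathbb R^n}\big\{\Lambda(\lambda)-\varepsilon T\|\lambda\|_1\big\},\qquad
\Lambda(\lambda)=\inf_A\sup_{(\sigma,S)}\big\{F_\lambda(A,\sigma)-s_S(\lambda)\big\}.$$

Let $A_\lambda$ be nearly optimal for $\Lambda(\lambda)$. Different prices may call for unrelated algorithms, none of which meets the constraints. The following framework combines them.

**Algorithm 1 (price-and-correct).**

1. Read a *header*, which names a distribution $\pi$ on a small cluster of price vectors.
2. Split time into blocks of constant length. In each block, draw a fresh $\lambda\sim\pi$.
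3. Reweight the coins of $A_\lambda$ exponentially by the priced cost that each outcome has incurred so far.
4. Read a short *correction*, which selects a sample from the weights as they will stand at the end of the block. Follow that sample during the block.

When $I(\varepsilon)$ is small, we omit the corrections and follow the current weights.

### 3.2 Upper and lower bounds

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and $T\ge CDh/\varepsilon^9$. There is a scheme with*
$$I(\varepsilon)+O\big(n\log(2n/\varepsilon)\big)$$
*bits that, on every pair $(\sigma,S)$, achieves $\operatorname{dist}(Z,S)\le2\varepsilon T$ with probability at least $1-\varepsilon$.*

*The header has $O(n\log(2n/\varepsilon))$ bits. Given the header, each correction requires lookahead only $O(h/\varepsilon^4)$. If $I(\varepsilon)\le c\varepsilon^2T/h$, the header alone suffices and all coins can be private.*

*Proof sketch.* The soft cost equals the priced ledger of the reweighted algorithm plus a sum of relative entropies. That sum is the length of the corrections, up to a small overhead. Advice thus becomes one more resource, and a single fixed point balances it together with all the constraints. The full proof is in Appendix A.2.

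No other form of advice does better.

**Theorem 3.3.** *Let $\varepsilon\ge0$. If a $b$-bit scheme achieves $\operatorname{dist}(\mathbb EZ,S)\le\varepsilon T$ on every pair, then $b\ge I(\varepsilon)$.*

*Proof.* Let $A$ run the scheme on uniformly random advice, and let $Z$ be the ledger under the correct oracle. The guess agrees with the oracle with probability $2^{-b}$. By Jensen's inequality, $\mathbb Ee^{-\langle\lambda,Z^A\rangle}\ge2^{-b}e^{-\langle\lambda,\mathbb EZ\rangle}$. Hence $F_\lambda(A,\sigma)\le b\ln2+s_S(\lambda)+\varepsilon T\|\lambda\|_1$ for all $\lambda$. ∎

Together, the two theorems give
$$\mathrm{adv}(4\varepsilon)-O\big(n\log(2n/\varepsilon)\big)\ \le\ I(\varepsilon)\ \le\ \mathrm{adv}(\varepsilon).$$

Finite specifications can be derandomized in the usual way. If there are $m$ pairs and $\varepsilon\le1/2$, a union bound gives $\lfloor\log_2m\rfloor+1$ coin outcomes that between them serve every pair. So for a fixed finite input alphabet and one target per input, the formula also gives the *deterministic* advice complexity, with $O(\log T)$ further bits.

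**Corollary 3.4.** *For a sequence of specifications with fixed $n,h$ and $T\to\infty$, the following are equivalent.*

1. *For every $\varepsilon\in(0,1)$, $\mathrm{adv}(\varepsilon)=o(T)$.*
2. *For every $\varepsilon\in(0,1)$ and all large $T$, $\mathrm{adv}(\varepsilon)=O(n\log(2n/\varepsilon))$.*
3. *For every $\lambda$, some randomized algorithm without advice satisfies $\mathbb E\langle\lambda,Z\rangle\le s_S(\lambda)+o(T)$ uniformly over pairs.*

Blackwell [13] showed that a convex set is approachable exactly when every halfspace containing it is. This principle fails for targets chosen in hindsight [11, 12]. Corollary 3.4 says that it holds again with sublinear advice.

## 4 Learning-augmented Algorithms

### 4.1 Sublinear predictions collapse to prices

A deterministic $b$-bit scheme is a list of at most $2^b$ online algorithms. Call two runs *$\varepsilon$-close* if their totals $Z_t$ are within $\varepsilon T$ at every step.

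**Theorem 4.1.** *Let $\varepsilon\in(0,1)$, $T\ge CDh/\varepsilon^9$, and $b\le c\varepsilon^2T/h$. For every deterministic $b$-bit scheme $(A_i)$, there is a private-coin scheme with $O\big(\frac D\varepsilon\log\frac{2D}\varepsilon\big)$ bits such that, on every input:*

1. *for every $i$, some advice makes its run $\varepsilon$-close to $A_i$ with probability at least $1-\varepsilon$;*
2. *for every advice and every coin outcome, its run is $\varepsilon$-close to some $A_i$.*

*Proof sketch.* Apply Theorem 3.2 with the trajectories of the $A_i$ as targets. If the run ceases to be close to any of them, follow the last one to which it was close. See Appendix A.3.

For any objective that is Lipschitz in the trajectory, part 1 preserves consistency and part 2 preserves robustness.

Both bit counts are nearly tight for small $\varepsilon$. If the player chooses its increments freely, there are $2^{\Omega(D/\varepsilon)}$ trajectories at pairwise distance above $2\varepsilon T$, and each needs its own advice. For the threshold on $b$, take binary string guessing [8], where $h=1$. There $O(\varepsilon^2T)$ bits give error rate $\frac12-2\varepsilon$, while error rate $\frac12-\varepsilon$ needs $\Omega(\varepsilon^2T)$ bits by Hoeffding's inequality.

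### 4.2 Bits, consistency, and robustness

Give each input two nonempty closed convex targets $S(\sigma),R(\sigma)\subseteq[-T,T]^D$, expressing consistency and robustness. A scheme is *$\varepsilon$-valid* if, on each input, some oracle gives $\mathbb E\operatorname{dist}(Z_T,S(\sigma))\le\varepsilon T$ and every oracle gives $\mathbb E\operatorname{dist}(Z_T,R(\sigma))\le\varepsilon T$.

The difficulty of finishing robustly from totals $z$ at time $t$ is
$$V_t(z)=\inf_A\ \sup_{\sigma':\,\sigma'_{\le t}=\sigma_{\le t}}\operatorname{dist}\big(z+\mathbb E[Z^A_T(\sigma')-Z^A_t(\sigma')],\,R(\sigma')\big),$$
where $A$ uses no advice. This function depends only on $\sigma_{\le t}$ and is 1-Lipschitz. It is convex because algorithms can be mixed.

Take $O(1/\varepsilon)$ checkpoints that split $[0,T]$ into gaps of at most $\varepsilon T$, the last being $T$. Define
$$S^\varepsilon(\sigma)=\big\{(z_t)_{t\in\mathcal T}:\ \|z_t\|_\infty\le t\text{ and }V_t(z_t)\le\varepsilon T\text{ for all }t\in\mathcal T,\ \operatorname{dist}(z_T,S(\sigma))\le\varepsilon T\big\}.$$
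Let $I^{\rm rob}(\varepsilon)$ be $I(0)$ for these targets, or $\infty$ if one is empty.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$ and $T\ge CDh/\varepsilon^9$. Every $\varepsilon$-valid scheme uses at least $I^{\rm rob}(\varepsilon)$ bits. If this value is finite, some $8\varepsilon$-valid scheme uses $I^{\rm rob}(\varepsilon)+O\big(\frac D\varepsilon\log\frac{2D}\varepsilon\big)$ bits.*

The proof is in Appendix A.3.

## 5 Case Study: Online Conversion with Switching Costs

### 5.1 Setup

At step $t$, the player sees a convex cost $g_t$ with $g_t(0)=0$ and slopes in $[L,U]$, where $L>0$. It buys $x_t\in[0,d_t]$, subject to $\sum_tx_t\le1$. With $x_0=x_{T+1}=0$, its cost is
$$\sum_{t=1}^Tg_t(x_t)+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|+U\Big(1-\sum_{t=1}^Tx_t\Big).$$
The last term is the compulsory trade. As in the analysis of [1], it is charged at price $U$ with no switching cost.

Put $B=2\beta\in(0,U-L)$, $M=U-B$, and $\theta=U/L$. The switching cost equals $B\sum_t(x_t-x_{t-1})_+$. Schemes in this section are deterministic. Private coins do not help, since averaging a schedule cannot increase its cost.

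If all $d_t=O(1/T)$, rescaling makes OCS a ledger problem with $D=2$ and $h=1$. Any overshoot of the demand can be truncated without increasing the cost. Since $\mathrm{OPT}\ge L$, Theorem 4.1 then compresses any sublinear advice at an arbitrarily small multiplicative loss on every input. For unrestricted rate limits, we compute the worst-case frontier directly.

### 5.2 Results

For $U/M<\gamma\le\theta$, let
$$w(\gamma)=\gamma\ln\frac{M-L}{M-U/\gamma}=\int_{\gamma L}^U\frac{dq}{M-q/\gamma}.$$
This decreases from $\infty$ to $0$, and the ratio $\alpha$ of [1] solves $w(\alpha)=1$. Define
$$\eta^*(\gamma)=\gamma-\frac{M-L}{L}\big(1-w(\gamma)\big)\qquad(\alpha\le\gamma\le\theta).$$
For $\theta<\gamma\le\infty$, set $\eta^*(\gamma)=\eta^*(\theta)=1+2\beta/L$.

**Theorem 5.1.** *For every $\gamma\in[\alpha,\theta]$ and $\delta\in(0,1)$, some scheme with $O(\log(2\theta/\delta))$ bits is $(1+\delta)\gamma$-robust and $(1+2\delta)\eta^*(\gamma)$-consistent, for all convex costs, rate limits, and horizons.*

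*Proof sketch.* Split the demand into lots, and give each new offer to the lots holding the worst prices. The advice is a cutoff price and a quota. These tell each lot when it has received its final price. See Appendix A.4.

**Theorem 5.2.** *Let $\gamma\in[\alpha,\infty]$ and $1\le\eta<\eta^*(\gamma)$. There are $c,C>0$, independent of $k$ and $T$, such that for all integers $k\ge1$ and $T\ge Ck$, every $\gamma$-robust, $\eta$-consistent scheme uses at least $ck\log(T/k)$ bits. This holds even for linear costs and $d_t=1/k$. Taking $k=\lfloor T/C\rfloor$ gives $\Omega(T)$.*

*Proof sketch.* Make cheap steps rare and independent. The optimum uses the few long cheap runs. With short advice, the player pays to switch on for almost every cheap purchase. See Appendix A.5.

**Theorem 5.3.** *Fix $L,U,\beta$ and a ratio $\eta$, with no robustness requirement. If $\eta>1+2\beta/L$, then $O(1)$ bits suffice. If $1<\eta<1+2\beta/L$, the advice complexity is $\Theta(T)$ in general. For linear costs with $d_t=1/k$ and $T/k$ sufficiently large, it is $\Theta(k\log(T/k))$.*

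We do not build on the RORO algorithm of [1], because its stated guarantee fails under rate limits: its ratio can be $\Omega(\theta^{3/4})$ when $\alpha=\Theta(\sqrt\theta)$ (Appendix A.7). Theorem 5.1 with $\gamma=\alpha$ and any fixed advice restores the ratio $\alpha$ to arbitrary accuracy.

## 6 Conclusion

For ledger problems, near-optimal advice consists of a constant-size price vector and short-range corrections, and its length is given by a game without advice. Below a linear number of bits, the corrections can be dropped.

The general results are information-theoretic. They allow additive error $\varepsilon T$, and their algorithms may maintain exponentially many weights. Efficient implementations remain open, as does a closed form for the information value of OCS at linear rates.

## Appendix A: Proofs

### A.1 Four lemmas

For $\lambda=(\lambda_\tau)_{\tau\in\mathcal T}$, define the *charge* at step $t$ as $c_t=\langle\sum_{\tau\ge t}\lambda_\tau,v_t\rangle$. Then $\langle\lambda,Z\rangle=\sum_tc_t$ and $|c_t|\le\|\lambda\|_1$.

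To *follow* an algorithm means to simulate it from the start and copy its current action. After $h$ steps of following, the increments agree with those of the simulated algorithm.

The first lemma is the argument of [5].

**Lemma A.1.** *For every $A$ and $\lambda$, some randomized algorithm without advice satisfies $\mathbb E\langle\lambda,Z\rangle\le F_\lambda(A,\sigma)+5h\|\lambda\|_1^2T$ on every input.*

*Proof.* Put $r=\|\lambda\|_1$. Let $p_0$ be the law of the coins $\omega$ of $A$, and let $p_t\propto e^{-c_t(\omega)}p_{t-1}$. At step $t$, follow $A(\omega_t)$ with $\omega_t\sim p_{t-1}$, coupling consecutive samples maximally.

Hoeffding's lemma gives $\mathbb E_{p_{t-1}}c_t\le-\ln\mathbb E_{p_{t-1}}e^{-c_t}+r^2/2$, and the logarithms telescope to $F_\lambda(A,\sigma)$. Since $dp_t/dp_{t-1}\ge e^{-2r}$, the sample changes with probability at most $2r$ per step. The true charge therefore differs from $c_t(\omega_t)$ with probability at most $2rh$, and then by at most $2r$. ∎

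**Lemma A.2.** *Let $\delta\in(0,1)$, $\ell\ge2h/\delta$, and $T\ge2D\ell/\delta^3$. Fix an input and split time into blocks of length $\ell$, the last possibly shorter. Suppose the player follows an independently drawn deterministic algorithm in each block. Let $z_t$ be the sum, up to time $t$, of the expected increments of the followed algorithms. Then $\max_t\|Z_t-z_t\|_\infty\le3\delta T$ with probability at least $1-\delta$.*

*Proof.* Block boundaries contribute at most $2hT/\ell\le\delta T$, and an unfinished block at most $2\ell\le\delta T$. In each coordinate, the block sums of the followed algorithms are independent, with total variance at most $\ell T$. By Kolmogorov's inequality, some centered partial sum exceeds $\delta T$ in absolute value with probability at most $D\ell/(\delta^2T)\le\delta$. ∎

**Lemma A.3.** *For $\delta\in(0,1]$, let $G$ be the set of points of $(\delta/n)\mathbb Z^n$ with $\ell_1$ norm at most 2. There is a list of $2^{O(n\log(2n/\delta))}$ distributions on $G$ with the following property. Suppose the functions $\varphi_y:\mathbb R^n\to\mathbb R$, $y\in G$, are concave, 1-Lipschitz in $\ell_1$, and satisfy $\varphi_y(y)\le0$. Then some listed $\pi$ satisfies*
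$$\mathbb E_{y\sim\pi}\varphi_y(\mu)\le2\delta\qquad\text{for all }\|\mu\|_1\le1.$$

*Proof.* Raise each function so that $\varphi_y(y)=0$. Then $|\varphi_y|\le3$ on the unit $\ell_1$ ball.

For $x$ in this ball, let $\pi_x$ be the law of the vector with coordinates $y_i=\frac\delta n\lfloor nx_i/\delta+\xi_i\rfloor$, where the $\xi_i$ are independent and uniform on $[0,1)$. We have $\|y-x\|_1\le\delta$. Using common $\xi_i$ shows that $\mathrm{TV}(\pi_x,\pi_{x'})\le\frac n\delta\|x-x'\|_1$.

The function $\Phi(x,\mu)=\mathbb E_{\pi_x}\varphi_y(\mu)$ is continuous in $x$, concave in $\mu$, and satisfies $\Phi(x,x)\le\delta$. Ky Fan's inequality [16] states that, on a compact convex set, these three conditions give a point $x^*$ with $\sup_\mu\Phi(x^*,\mu)\le\delta$.

Round the coordinates of $x^*$ toward zero to multiples of $\delta^2/(6n^2)$. This changes $\pi_{x^*}$ by at most $\delta/6$ in total variation, and $\Phi$ by at most $\delta$. There are at most $(12n^2/\delta^2+1)^n$ rounded points. ∎

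The last lemma is a version of [15]. Code lengths are in nats.

**Lemma A.4.** *Let $dq/dp\le e^{4\kappa}$ with $\kappa\ge2$. Given shared independent samples $\omega_1,\omega_2,\ldots$ from $p$, a sender who knows $q$ can select an index $i$ with $\omega_i\sim q$. In a fixed prefix code, the length of $i$ has mean at most $\mathrm{KL}(q\|p)+O(\ln\kappa)$ and second moment $O(\kappa^2)$.*

*Proof.* Put $f=dq/dp$, $s(\omega)=\lceil(\ln f(\omega))_+\rceil$, and $q_s=q\{s(\omega)=s\}$. There are at most $4\kappa+2$ levels $s$. Draw a level with probabilities $q_s$. Accept each $\omega_i$ with probability $f(\omega_i)e^{-s}\mathbf 1\{s(\omega_i)=s\}$, and select the first accepted sample. Its law is $q$ conditioned on the level, hence $q$ overall.

Given $s$, the index has mean $e^s/q_s$. Since $f\ln(1/f)\le1/e$, we have $\mathbb Es\le\mathrm{KL}(q\|p)+2$. Jensen's inequality gives
$$\mathbb E\ln i\le\mathrm{KL}(q\|p)+2+\ln(4\kappa+2).$$
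Concavity of $\ln^2(e+x)$ gives $\mathbb E\ln^2i\le\sum_sq_s\ln^2(e+e^s/q_s)=O(\kappa^2)$. The Elias delta code has length $\ln i+O(\ln(2+\ln i))$, and one more use of Jensen's inequality finishes the proof. ∎

### A.2 The formula

*Proof of Theorem 3.2.* Assume $I(\varepsilon)<\infty$. Put
$$N=I(\varepsilon)\ln2+1,\qquad\delta=\varepsilon/13,\qquad\ell=\lceil C_1h/\delta^4\rceil$$
for a large constant $C_1$. For a target $S$, let $f(\mu)=s_S(\mu)/T+\varepsilon\|\mu\|_1$. This function is convex, positively homogeneous, and 2-Lipschitz in $\ell_1$. By convex separation,
$$\operatorname{dist}(z,S)/T\le\varepsilon+\sup_{\|\mu\|_1\le1}\{\langle\mu,z\rangle/T-f(\mu)\}.\tag{1}$$
By Definition 3.1, for each $\lambda$ we can fix $A_\lambda$ such that, on every pair,
$$F_\lambda(A_\lambda,\sigma)\le Tf(\lambda)+N.\tag{2}$$
Now fix a pair $(\sigma,S)$.

**Case 1: $N\le\delta^2T/(20h)$.** This includes the case $I(\varepsilon)\le c\varepsilon^2T/h$. Put $\rho=\delta/(20h)$, and take $G$ from Lemma A.3. For $y\in G$, apply Lemma A.1 to $A_{\rho y}$ and $\rho y$. Call the result $A'_y$ and its mean ledger $z_y$. By (2),
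$$\langle y,z_y\rangle/T-f(y)\le N/(\rho T)+20h\rho\le2\delta.$$

Apply Lemma A.3 to $\varphi_y(\mu)=\frac13\big(\langle\mu,z_y\rangle/T-f(\mu)-2\delta\big)$, and let the header name the resulting $\pi$. By (1), $\operatorname{dist}(\mathbb E_\pi z_y,S)\le(\varepsilon+8\delta)T$.

In each block, privately draw $y\sim\pi$ and follow a fresh copy of $A'_y$. By Lemma A.2, the distance to $S$ is at most $(\varepsilon+11\delta)T$ with probability at least $1-\delta$.

**Case 2: $N>\delta^2T/(20h)$.** Put $\rho=N/(\delta T)>\delta/(20h)$, and take $G$ from Lemma A.3 with accuracy $\delta^2/6$.

*The weights.* Fix $y\in G$. Let $p^y_0$ be the law of the coins of $A_{\rho y}$, and let $\Delta_j(\omega)$ be its total charge in block $j$ at price $\rho y$. Set $p^y_j\propto e^{-\Delta_j}p^y_{j-1}$. Then
$$\mathrm{KL}(p^y_j\|p^y_{j-1})+\mathbb E_{p^y_j}\Delta_j=-\ln\mathbb E_{p^y_{j-1}}e^{-\Delta_j}.$$
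Let $K_y$ be the sum of these relative entropies. Let $z_y$ be the ledger formed from the increments $\mathbb E_{p^y_j}v_t$ for $t$ in block $j$. Summing over blocks and using (2),
$$K_y+\rho\langle y,z_y\rangle=F_{\rho y}(A_{\rho y},\sigma)\le\rho Tf(y)+N.$$

*The header.* Lemma A.3 therefore applies to
$$\varphi_y(\mu)=\tfrac13\big(K_y/(\rho T)+\langle\mu,z_y\rangle/T-f(\mu)-\delta\big).$$
The header names the resulting $\pi$. With $\bar K=\mathbb E_\pi K_y$ and $\bar z=\mathbb E_\pi z_y$,
$$\bar K/(\rho T)+\langle\mu,\bar z\rangle/T-f(\mu)\le\delta+\delta^2\qquad(\|\mu\|_1\le1).$$
Taking $\mu=0$ gives $\bar K\le(1+\delta)N$. Since $\bar K\ge0$, (1) gives $\operatorname{dist}(\bar z,S)\le(\varepsilon+2\delta)T$.

*The corrections.* Each block uses fresh public coins. With probability $4\delta$, block $j$ is skipped: nothing is sent, and the player follows a fixed default algorithm. Otherwise, draw $y\sim\pi$. The player knows $p^y_{j-1}$ from the past. The oracle computes $p^y_j$ by looking to the end of the block, and sends a sample $\omega\sim p^y_j$ by Lemma A.4. The player follows $A_{\rho y}(\omega)$. The lemma applies with $\kappa=\rho\ell\ge C_1/(20\delta^3)$, because $|\Delta_j|\le2\rho\ell$.

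*Accuracy.* For the fixed input, the blocks are independent. Skipping moves $\bar z$ by at most $8\delta T$. By Lemma A.2, $\operatorname{dist}(Z,S)\le(\varepsilon+13\delta)T=2\varepsilon T$ with probability at least $1-\delta$.

*Length.* The total coding overhead is $O((T/\ell)\ln\kappa)=O(\rho T\ln\kappa/\kappa)$. For large $C_1$, this is at most $\delta^2\rho T=\delta N$. The mean length of the corrections is thus at most
$$(1-4\delta)(1+\delta)N+\delta N\le(1-2\delta)N.$$
Its variance is $O(\rho^2T\ell)$. By Chebyshev's inequality, it exceeds $N$ with probability $O(\ell/(\delta^4T))\le\delta$.

Cut the corrections off at $\lceil N/\ln2\rceil\le I(\varepsilon)+3$ bits. The player acts arbitrarily if it cannot decode. The total failure probability is at most $2\delta\le\varepsilon$. ∎

*Proof of Corollary 3.4.* Theorems 3.2 and 3.3 show that statement 1 implies statement 2. Put
$$\Gamma(\lambda)=\inf_A\sup_{(\sigma,S)}\{\mathbb E\langle\lambda,Z^A\rangle-s_S(\lambda)\}.$$

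Under statement 2, Theorem 3.3 and Lemma A.1 at price $\rho\lambda$ give
$$\Gamma(\lambda)\le O_{\varepsilon,n}(1)/\rho+\varepsilon T\|\lambda\|_1+5h\rho\|\lambda\|_1^2T.$$
Since $\varepsilon,\rho>0$ are arbitrary, statement 3 follows.

Finally, $\Gamma$ is positively homogeneous and $2T$-Lipschitz. Statement 3 and compactness of the unit sphere give $\Gamma(\lambda)\le\varepsilon T\|\lambda\|_1$ for all $\lambda$, once $T$ is large. Jensen's inequality gives $\Lambda\le\Gamma$. Hence $I(\varepsilon)=0$, and Theorem 3.2 gives statement 1. ∎

### A.3 Untrusted advice

*Proof of Theorem 4.1.* Put $\varepsilon'=\varepsilon/5$, and take $O(1/\varepsilon)$ checkpoints with gaps at most $\varepsilon'T$. Use the specification of all pairs $(\sigma,\{Z^{A_i}(\sigma)\})$. By Theorem 3.3, $I(\varepsilon')\le b$, so Theorem 3.2 gives a private-coin scheme that reads only a header.

With the header for $A_i$, and with probability at least $1-\varepsilon'$, the run is within $2\varepsilon'T$ of $A_i$ at all checkpoints. It is then within $4\varepsilon'T$ at all steps.

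Call $A_i$ *alive* if it has been within $4\varepsilon'T$ of the run at every step so far. If the last alive algorithms die at step $t$, follow one of them from step $t+1$ on. The run stays within $4\varepsilon'T+2+2h\le\varepsilon T$ of that algorithm, which proves part 2. On the successful event above this rule never triggers, which proves part 1. ∎

*Proof of Theorem 4.2.* Take an $\varepsilon$-valid scheme and an input $\sigma$. Hard-wiring the correct oracle for $\sigma$ gives an algorithm $A$ without advice. If $\sigma'$ agrees with $\sigma$ through step $t$, then $\mathbb EZ^A_t(\sigma')=\mathbb EZ^A_t(\sigma)$. Robustness and convexity give $\operatorname{dist}(\mathbb EZ^A_T(\sigma'),R(\sigma'))\le\varepsilon T$. Hence $V_t(\mathbb EZ^A_t(\sigma))\le\varepsilon T$. Together with consistency, this puts the mean ledger in $S^\varepsilon(\sigma)$. Theorem 3.3 gives the lower bound.

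For the upper bound, apply Theorem 3.2 to the targets $S^\varepsilon(\sigma)$, using $I(\varepsilon)\le I(0)$. At each checkpoint, test whether $V_t(Z_t)\le3\varepsilon T$. With the correct oracle and probability at least $1-\varepsilon$, all tests pass and $\operatorname{dist}(Z_T,S(\sigma))\le3\varepsilon T$. The expected distance is therefore at most $5\varepsilon T$.

Now take any oracle. If all tests pass, the last one gives $\operatorname{dist}(Z_T,R(\sigma))\le3\varepsilon T$. Otherwise, let $t$ be the first failure. We claim that $V_t(Z_t)\le5\varepsilon T$. If there is a previous checkpoint $t'$, this follows from $V_t(Z_t)\le V_{t'}(Z_{t'})+2(t-t')$, which holds because increments are bounded by 1. At the first checkpoint, it follows because $S^\varepsilon(\sigma)$ is nonempty and $V_t$ is 1-Lipschitz.

Choose $A$ attaining at most $6\varepsilon T$ in the definition of $V_t(Z_t)$. With private coins, simulate from the start the algorithm that follows a fresh copy of $A$ in each block, and follow it from now on. Apply Lemma A.2 with $\delta=\varepsilon/7$. Except with probability $\delta$, the additional error is at most $6\delta T+2h\le\varepsilon T$. The expected distance to $R(\sigma)$ is at most $7\varepsilon T+2\delta T\le8\varepsilon T$. ∎

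### A.4 Upper bound for OCS

*Proof of Theorem 5.1.* Write $\eta=\eta^*(\gamma)\le\gamma$ and $u=U/\gamma$. Direct integration gives
$$\eta L=L+B+\gamma\int_L^u\frac{s-L}{M-s}\,ds.\tag{3}$$
Also $M(L+B)-UL=B(M-L)>0$, so $\eta M\ge U$.

**Offers.** Round marginal costs up to a grid from $L$ to $U$ with consecutive ratios at most $1+\delta$. Each $g_t$ becomes a finite list of *offers*, each with a price and a quantity. Let $\mathrm{OPT}_0$ be the cost of the cheapest unit of quantity among all offers and one extra unit at price $U$. Then $\mathrm{OPT}_0\le(1+\delta)\mathrm{OPT}$.

**Advice.** The advice is a grid price $\hat p$ and a quota $\hat q\in[0,1]$ that is a multiple of $\delta/\theta$. *Flag* all offers priced below $\hat p$, and the first $\hat q$ units offered at $\hat p$.

The correct $\hat p$ is the least grid price at or below which a full unit is offered, or $U$ if there is none. The correct $\hat q$ is one minus the quantity offered below $\hat p$, rounded down.

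**Lots.** Regard the demand as a continuum $[0,1]$ of *lots*, each initially holding an unflagged offer at price $U$. Rank offers by price, with flagged offers better at equal prices. An arriving offer replaces, up to its quantity, the worst held offers that are strictly worse than it. This resembles the virtual algorithm of [22]. It creates finitely many intervals of identical lots, and the final held prices integrate to $\mathrm{OPT}_0$.

Charge a lot $r+B$ per unit bought at price $r$. Its *liability* $Q$ is its spending plus $U$ times its unbought fraction. Initially $Q=U$, and buying a fraction $y$ at price $r$ lowers $Q$ by $y(M-r)$. On receiving price $r$, a lot acts as follows, in the manner of [18, 19].

1. It buys just enough to make $Q\le\gamma r$.
2. If this is its first flagged offer, it buys enough more to make $Q\le\eta r$.

A purchase is needed only when $r<U/\eta\le M$, so these rules are well defined.

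**Feasibility.** We show that no lot buys a total fraction above 1. Put
$$W(Q)=\int_{\gamma L}^{\max(Q,\gamma L)}\frac{dq}{M-q/\gamma},$$
so that $W(U)=w(\gamma)$. A purchase under rule 1 has size $(Q-\gamma r)/(M-r)\le W(Q)-W(\gamma r)$.

Rule 2 is used at most once. Held prices never increase, so at price $P$ it starts from liability $Q_P=\min(U,\gamma P)$. The total fraction is then at most $w(\gamma)+E(P)$, where
$$E(P)=\frac{Q_P-\eta P}{M-P}-W(Q_P)+W(\eta P).$$
It suffices to show that $E(P)\le(\gamma-\eta)L/(M-L)=1-w(\gamma)$.

Equality holds at $P=L$. While $\eta P\le\gamma L$, we have $E'(P)=(Q_P-\eta M)/(M-P)^2\le0$, which settles that range.

Otherwise, put $a=\eta P/\gamma>L$ and $a'=\min(u,P)$, and let $w'=\gamma\int_a^{a'}ds/(M-s)$. Then
$$E(P)=\gamma\int_a^{a'}\frac{P-s}{(M-P)(M-s)}\,ds\le\frac{P-a}{M-P}\,w'=\frac{(\gamma-\eta)\,a\,w'}{\eta M-\gamma a}.$$
By (3) and $M(L+B)\ge UL$,
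$$L(\eta M-\gamma a)\ge L(U-\gamma a)+\gamma M\int_a^u\frac{s-L}{M-s}\,ds=\gamma\int_a^u\frac{s(M-L)}{M-s}\,ds\ge a(M-L)w'.$$
The last two displays give the required bound.

**Cost.** Purchases exceed neither the offered quantities nor the demand. By convexity, $g_t(x_t)$ is at most the total offer price of what is bought at step $t$. The switching cost is at most $B\sum_tx_t$. So the true cost is at most the integral of the final liabilities. For any advice, this is at most $\gamma\,\mathrm{OPT}_0$.

With correct advice, flagged offers have total quantity at most 1 and are better than all others. Each is therefore assigned and never replaced. Apart from a set of measure at most $\delta/\theta$, every lot ends with a flagged offer or with price $U$. The cost is at most $\eta\,\mathrm{OPT}_0+\delta L\le(1+2\delta)\eta\,\mathrm{OPT}$. ∎

### A.5 Lower bound for OCS

*Proof of Theorem 5.2.* If $\gamma<\theta$, take equally spaced prices $U/\gamma=p_0>\dots>p_J=L$. Otherwise take $J=0$ and $p_0=L$. In both cases $p_0<M$. We choose the constants $J$ and $\delta$ at the end, and put $m=\lceil1/\delta\rceil$.

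**Instances.** Form phases $0,\dots,J$ of length $\lfloor T/(J+1)\rfloor$. *Mark* each step independently with probability
$$q=\big(64m(J+1)^2k/T\big)^{1/m}.$$
For large $T/k$, we have $q<\delta$. Input $\sigma^j$ has price $p_i$ at the marked steps of each phase $i\le j$, and price $U$ elsewhere.

Each phase contains at least $T/(4m(J+1))$ disjoint windows of length $m$. The expected number of fully marked windows in a phase is at least $16(J+1)k$. By Chebyshev's inequality, with probability at least $3/4$ every phase has at least $k$ of them. Buying evenly over $k$ such windows in phase $j$ then gives
$$\mathrm{OPT}(\sigma^j)\le p_j+B\delta.\tag{4}$$

**Short advice cannot anticipate marks.** Fix an advice string, and let $x_t$ be its purchases on $\sigma^J$. Let $\xi_t$ indicate a mark. The numbers $y_t=kx_{t-1}\in[0,1]$ depend only on earlier marks and sum to at most $k$. For $s>0$, the process
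$$\exp\Big(s\sum_{\tau\le t}\xi_\tau y_\tau-q(e^s-1)\sum_{\tau\le t}y_\tau\Big)$$
is a supermartingale. Taking $e^s=\delta/q$ gives, for large $T/k$,
$$\Pr\Big[\sum_t\xi_tx_{t-1}\ge\delta\Big]\le(eq/\delta)^{\delta k}\le\tfrac12(k/T)^{\delta k/(2m)}.$$

Suppose $b\le\frac\delta{2m}k\log_2(T/k)$. By a union bound, some marking satisfies (4) and has $\sum_t\xi_tx_{t-1}\le\delta$ for *every* advice string. Fix this marking and the correct advice for $\sigma^J$.

**The contradiction.** Let $w_i$ be the amount bought at marked steps of phase $i$, and put $H_j=\sum_{i\le j}(M-p_i)w_i$. On $\sigma^j$, the same advice gives the same purchases through phase $j$. The switching cost there is at least $B(\sum_{i\le j}w_i-\delta)$, so the total cost is at least $U-H_j-B\delta$.

With $\zeta=(1+\theta)B\delta$, robustness and consistency give
$$H_j\ge U-\gamma p_j-\zeta\quad(j<J),\qquad H_J\ge U-\eta L-\zeta.$$
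Summing by parts,
$$1\ge\sum_jw_j\ge\frac{U-\eta L}{M-L}+\sum_{j<J}(U-\gamma p_j)\Big(\frac1{M-p_j}-\frac1{M-p_{j+1}}\Big)-\frac\zeta{M-p_0}.$$

If $\gamma<\theta$, then as $J\to\infty$ the sum on the right tends to
$$\int_L^{U/\gamma}\frac{U-\gamma p}{(M-p)^2}\,dp=w(\gamma)-\frac{U-\gamma L}{M-L}.$$
The first two terms on the right therefore tend to $1+(\eta^*(\gamma)-\eta)L/(M-L)>1$. If $\gamma\ge\theta$, they equal this value with $J=0$. Fixing $J$ and then a small enough $\delta$ gives a contradiction. ∎

### A.6 Tight advice complexity for OCS

*Proof of Theorem 5.3.* The constant bound is Theorem 5.1 with $\gamma=\theta$. The lower bounds are Theorem 5.2 with $\gamma=\infty$. Since $\mathrm{OPT}\ge L$, it remains to encode a schedule with arbitrarily small additive loss.

Suppose a schedule is supported on $s$ known steps. Round each purchase down to a multiple of $\delta/s$. The cost rises by at most $(U+B)\delta$, and there are at most $(e(1+1/\delta))^s$ rounded schedules. Taking $s=T$ gives $O(T)$ bits.

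Now let costs be linear and $d_t=1/k$. Cut an optimal schedule into pieces of length at most $m=\lceil1/\delta\rceil$, with cuts $m$ apart, and charge each piece as if it started from zero. For the best of the $m$ offsets, this adds at most $B/m$.

Scale each nonzero piece to have peak $1/k$. Its cost scales linearly, and its quantity becomes at least $1/k$. The original schedule is a combination of these pieces with coefficients in $[0,1]$. Instead, take pieces in increasing order of cost per unit, the last fractionally, until the same quantity is reached. This costs no more and uses at most $k+1$ pieces.

The new support has at most $(k+1)m$ steps. Naming them takes $O(k\log(T/k))$ bits, and rounding as above takes $O(k)$ more. ∎

### A.7 RORO under rate limits

Starting from rate zero and utilization $z$, the algorithm of [1] buys only at prices below
$$\psi(z)=M-(M-U/\alpha)e^{z/\alpha}.$$
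Here $\psi(1)=L$ and $|\psi'|\le U/\alpha$. Put $s=\sqrt{\alpha/\theta}$. Present price $L$ with limit $1-s$, then price $U$, then price $\psi(1-s)$ with limit $s$, and price $U$ afterward.

RORO buys $1-s$ in the first step and nothing more before the compulsory trade, so it pays at least $sU$. Using the first and third steps costs at most $L+s^2U/\alpha+B=2L+B$. For $B\le L$, we have $\alpha=\Theta(\sqrt\theta)$, and the ratio is at least $\sqrt{\alpha\theta}/3=\Omega(\theta^{3/4})$.
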